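# The price of non-commuting noise: exact information for the drift of a sampled SDE in the rough case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a scalar drift parameter in a multidimensional equation driven by fractional Brownian motion with $H\in(1/4,1/2)$, sampled with step $\Delta$ on $[0,T]$. We assume smooth coefficients with controlled growth, an invertible diffusion matrix, a strictly dissipative drift, a small fixed dispersion, and a non-degenerate mean effect of the parameter. The noise vector fields need not commute. We prove local asymptotic normality and find the exact local minimax risk as $T\to\infty$ and $\Delta\to0$, with no relation between the two. The unobserved Lévy areas act as an additional white noise along the Lie brackets, with an explicit intensity of order $\Delta^{4H-1}$. Under these assumptions, $n$ equally spaced observations can give a rate faster than $\sqrt n$ exactly when the mean effect has a component that no bracket reaches.

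## 1. Introduction

Consider the $d$-dimensional equation
$$X_t=x_0+\int_0^t b(X_s,\theta)\,ds+\varepsilon\int_0^t\sigma(X_s)\,dB_s.\tag{1}$$
Here $B$ is a $d$-dimensional fractional Brownian motion with Hurst index $H\in(1/4,1/2)$, and the last integral is taken against its canonical geometric rough path. The parameter $\theta$ lies in a compact interval $\Theta$, and everything else is known. We observe $X_{k\Delta}$ for $0\le k\le n=T/\Delta$, where $T$ and $1/\Delta$ are integers.

Nakajima [15] built a likelihood for such equations from a continuous record on a fixed interval, for Hurst indices in $(1/3,1/2)$, and proved asymptotic normality of its maximizer as $\varepsilon\to0$. The construction recovers the driving path from second order Riemann sums of $X$. It assumes that the columns of $\sigma$ commute, so that the Lévy areas drop out of these sums. We ask whether commutativity is only a convenience. For sampled data on a long interval, it turns out to decide the optimal rate.

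For scalar equations with additive noise and a continuous record, Chiba [5] proved local asymptotic normality (LAN). The rate is $T^{1-H}$, faster than $\sqrt T$, when $\partial_\theta b$ has nonzero stationary mean. Efficient estimators for the linear model are given in [6]. Sampled linear models, which are Gaussian, are studied in [7], [11] and [19]. The survey [1] lists the optimal relation between step and horizon among the basic questions of the subject. We know of no published LAN theorem or sharp lower bound for the drift of a sampled equation with non-commuting rough noise.

We work under Assumptions 1–3 below, with $\varepsilon$ small but fixed. Let $m$ be the stationary mean of $\sigma^{-1}\partial_\theta b$. Theorem 1 shows that the sample is LAN, and that its Fisher information is asymptotic to the information about $\vartheta$ in the Gaussian record
$$\vartheta mt+\varepsilon B_t+N^{1/2}W_t,\quad 0\le t\le T,\qquad N=\kappa_0\Delta^{1+2H}S_0+\kappa_1\Delta^{4H-1}S_1 .$$
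Here $W$ is an independent Brownian motion and $\kappa_0,\kappa_1$ are explicit. The matrix $S_1$ is the stationary second moment of the brackets of the noise fields. The matrix $S_0$ comes from their brackets with the drift, in the directions that $S_1$ does not reach. See [2] for mixed models of this kind.

The upper bound for the risk corrects the sums of [15] and uses discrete sewing in the spirit of Liu and Tindel [14]. The order $\Delta^{2H-1/2}$ of the discretized area goes back to [16]. For the lower bound we write the score as a conditional Skorokhod integral, as Gobet [9] did for diffusions. The main step is a perturbation of the noise which fixes every observation and exchanges drift for Lévy area at the least possible cost. The two bounds match. LAN then follows without density estimates, from an asymptotic form of the fact that equality in the Cramér–Rao bound forces an exponential family [20].

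Section 2 contains the Gaussian tools and Section 3 the a priori estimates. In Section 4 we construct the estimator and state the main theorem, which is proved in Section 5.

## 2. Preliminaries

**Notation 1.** We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, and $Y=O(a)$ if $\|Y\|_q\le C_qa$ for all $q<\infty$. Constants, including those in $\lesssim$ and $\asymp$, do not depend on $T,\Delta,\theta$ or on time indices. Unless stated otherwise, limits refer to $T\to\infty$, $\Delta\to0$. The standard basis is $(\mathbf e_i)$, and $*$ denotes transposition. With $t_k=k\Delta$, we call $[t_k,t_{k+1}]$ a *cell* and $[j,j+1]$ a *block*.

**Notation 2.** We take $B$ two-sided and put $B^0_t=t$ and
$$B_{s,t}=B_t-B_s,\qquad \mathbb B^{ij}_{s,t}=\int_s^tB^i_{s,r}\,dB^j_r,\qquad \mathbb A^{ij}=\tfrac12(\mathbb B^{ij}-\mathbb B^{ji}).$$
The increments in an interval $I$ generate $\mathcal F_I$. A *polynomial* is an element of a finite sum of Wiener chaoses. For fixed degree, all its $L^q$ norms are comparable. If $\mathsf a$ is a functional of $B$, then $\mathsf a_k$ is the same functional of $\Delta^{-H}B_{t_k,t_k+\Delta\,\cdot}$. We put
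$$\langle\!\langle\mathsf a,\mathsf b\rangle\!\rangle=\sum_{k\in\mathbb Z}E[\mathsf a_k\mathsf b_0],$$
which does not depend on $\Delta$.

Let $f(\xi)=\Gamma(2H+1)\sin(\pi H)|\xi|^{-1-2H}$. The Wiener integral $B(\psi)$ satisfies
$$\|B(\psi)\|_2^2=\frac1{2\pi}\int|\xi\hat\psi(\xi)|^2f(\xi)\,d\xi=\frac{H(1-2H)}2\iint_{\mathbb R^2}\frac{|\psi_s-\psi_t|^2}{|s-t|^{2-2H}}\,ds\,dt .$$
If $\psi$ is supported in $I$, keeping only $s\in I$, $t\notin I$ gives
$$\|\psi\|_{L^2}\lesssim|I|^{1/2-H}\|B(\psi)\|_2.\tag{2}$$

**Lemma 1.** (a) *If $I,J$ have length at most $l$ and distance $D\ge l$, then for $F\in L^2(\mathcal F_I)$ and $G\in L^2(\mathcal F_J)$,*
$$|\mathrm{Cov}(F,G)|\lesssim(l/D)^{2-2H}\|F\|_2\|G\|_2.$$

(b) *There is $q_H<\infty$ such that $E\prod_jF_j\le\prod_j\|F_j\|_{q_H}$ for all $a>0$ and all finite families of nonnegative $\mathcal F_{[ja,(j+1)a]}$-measurable $F_j$.*

*Proof.* For disjoint supports, $EB(\psi)B(\psi')=H(2H-1)\iint\psi_s^*\psi'_t|s-t|^{2H-2}ds\,dt$. With (2), this proves (a) for Wiener integrals. The maximal correlation of two Gaussian $\sigma$-fields equals that of their linear spaces [13], so (a) follows.

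Since $2-2H>1$, Wiener integrals $\zeta_j$ over the intervals in (b) satisfy $\mathrm{Var}\sum\zeta_j\le q_H\sum\mathrm{Var}\,\zeta_j$ for some $q_H$. By [4, Theorem 1(i)], this covariance inequality implies (b) for functions of finitely many increments. Martingale convergence gives the general case. ∎

In particular, centred $\mathcal F_{[ia,(i+M)a]}$-measurable variables $G_i$ satisfy
$$\|G_1+\dots+G_p\|_2\le C_M\,p^{1/2}\max_i\|G_i\|_2.\tag{3}$$

Let $\mathcal H$ be the Cameron–Martin space of $B$, let $D$ be the Malliavin derivative, and let $\delta$ be its adjoint. If $v\in L^2$ has compact support, then $\mathcal Iv=\int_0^\cdot v$ lies in $\mathcal H$, and
$$\|\mathcal Iv\|_{\mathcal H}^2=\frac1{2\pi}\int\frac{|\hat v(\xi)|^2}{\xi^2f(\xi)}\,d\xi=c\iint v_s^*v_t|s-t|^{-2H}ds\,dt.\tag{4}$$
For $u\in\mathbb D^{1,2}(\mathcal H)$ we have [18, Proposition 1.3.1]
$$E\delta(u)^2=E\|u\|_{\mathcal H}^2+E\,\mathrm{tr}(Du\,Du).\tag{5}$$
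Suppose that $u=\mathcal Iv$ and $D_hv_t=\int D_sv_t\,\dot h_s\,ds$, with a square integrable kernel. By cyclicity, the trace then equals $\iint\mathrm{tr}(D_sv_t\,D_tv_s)\,ds\,dt$.

**Lemma 2.** *Let $G_p$ be polynomials, bounded in $L^2$, such that $\|D_hG_p\|_2\to0$ as $p\to\infty$ for all $h\in C_c^\infty$. Then $\mathrm{Cov}(F,G_p)\to0$, uniformly for $F$ in compact subsets of $L^2$.*

*Proof.* A weak limit point of $G_p-EG_p$ is centred and orthogonal to $\delta(Fh)$ for every polynomial $F$ and every such $h$. Modulo constants, these $h$ are dense in $\mathcal H$. So the limit point is zero. ∎

Let $\alpha=(i,j)$ run over the pairs $0\le i<j\le d$, and write $\mathbb A^\alpha=\mathbb A^{ij}_{0,1}$. With $\xi_k=\xi+2\pi k$, define
$$\kappa_0=\sum_{k\ne0}f(2\pi k),\qquad 
\kappa_1=\frac1{2\pi}\int_{-\pi}^{\pi}\Bigg\{\sum_k\xi_k^2f(\xi_k)^2-\bigg(\frac{\sum_k\xi_kf(\xi_k)^2}{\sum_kf(\xi_k)}\bigg)^2\Bigg\}d\xi.\tag{6}$$
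Put $\kappa_\alpha=\kappa_0$ if $i=0$, and $\kappa_\alpha=\kappa_1$ otherwise. At $H=1/2$, formula (6) gives the Brownian values $1/12$ and $1/4$.

The next lemma splits the area into a part predictable from the grid and a part generated by perturbations that vanish on the grid.

**Lemma 3.** *We have $0<\kappa_\alpha<\infty$. For each $\eta>0$ there are $M\in\mathbb N$, reals $a_r$, and finitely many $e_\nu\in C_c^\infty((0,1))$ and $\psi_\nu\in C_c^\infty((-M,M))$ with the following property. Put $\mathsf g^{0j}=0$, $\mathsf E^{0j}=e_0\mathbf e_j$ and, for $i\ge1$,*
$$\mathsf g^{ij}=\sum_{r=1}^{M-1}a_r\big(B^i_{0,1}B^j_{r,r+1}-B^j_{0,1}B^i_{r,r+1}\big),\qquad
\mathsf E^{ij}=\sum_{\nu\ge1}e_\nu\big(B^i(\psi_\nu)\mathbf e_j-B^j(\psi_\nu)\mathbf e_i\big).$$
*Then $\mathsf a^\alpha=\mathbb A^\alpha-\mathsf g^\alpha$ and $\mathsf z^\alpha=\delta(\mathsf E^\alpha)$ satisfy*
$$\langle\!\langle\mathsf z^\alpha,\mathbb A^\alpha\rangle\!\rangle=\kappa_\alpha,\qquad
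\max\big\{\langle\!\langle\mathsf a^\alpha,\mathsf a^\alpha\rangle\!\rangle,\langle\!\langle\mathsf z^\alpha,\mathsf z^\alpha\rangle\!\rangle\big\}\le(1+\eta)\kappa_\alpha .$$
*Variables with different indices $\alpha$ are orthogonal for $\langle\!\langle\cdot,\cdot\rangle\!\rangle$.*

*Proof.* The last claim follows by changing the sign of one coordinate of $B$. All the series converge absolutely, by Lemma 1, by the duality of $D$ and $\delta$, and by (4) and (5).

We use the following fact:

(∗) If $\sum|q_k|^2(1+|k|)^{-1-2H}<\infty$ and $\sum q_k\hat e(\xi_k)=0$ for all $e\in C_c^\infty((0,1))$, then $q$ is constant.

Indeed, the distribution $\sum q_ke^{-2\pi\mathrm ikt}$ is supported on $\mathbb Z$. So $q_k$ is a polynomial in $k$, and summability forces degree zero.

Take $\alpha=(1,2)$. A variable $Y$ which is bilinear in $(B^1,B^2)$ has a spectral kernel $\hat Y(\xi,\xi')$, with
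$$EY^2=(2\pi)^{-2}\iint|\hat Y|^2f(\xi)f(\xi')\,d\xi\,d\xi'.$$
The kernel is obtained by substituting $B^1_t=e^{-\mathrm i\xi t}$ and $B^2_t=e^{\mathrm i\xi't}$. A factor $\delta(e\mathbf e_1)$ contributes $\hat e(\xi)/f(\xi)$. Piecewise linear approximation gives
$$\hat{\mathbb A}(\xi,\xi')=\mathrm i\xi'\int_0^1e^{\mathrm i(\xi'-\xi)t}dt-\tfrac12(1+e^{-\mathrm i\xi})(e^{\mathrm i\xi'}-1).$$
Its modulus is at most $C(1\wedge|\xi|)(1\wedge|\xi'|)\big(1+\frac{|\xi|\wedge|\xi'|}{1+|\xi-\xi'|}\big)$. Hence, with $\langle\xi\rangle=1+|\xi|$, every variable used here satisfies
$$|\hat Y|^2f(\xi)f(\xi')\lesssim(\langle\xi\rangle\langle\xi'\rangle)^{-1-2H}+\langle\xi-\xi'\rangle^{-2}\big(\langle\xi\rangle^{-4H}+\langle\xi'\rangle^{-4H}\big).$$
Since $4H>1$, dominated convergence shows that the cross spectral densities of the sequences $(Y_k)$ are continuous. Their value at zero is
$$\langle\!\langle Y,Y'\rangle\!\rangle=\frac1{2\pi}\int_{-\pi}^\pi\sum_{k,l}\hat Y(\xi_k,\xi_l)\overline{\hat Y'(\xi_k,\xi_l)}\,f(\xi_k)f(\xi_l)\,d\xi .$$

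Let $\mathfrak L$ be the Hilbert space of arrays $q_{kl}(\xi)$ with this inner product, and let $\mathfrak G$ be the subspace of arrays independent of $k,l$. The array of the area is $\mathrm i(\xi_k1_{k=l}-\sin\xi)$, which is not in $\mathfrak G$. Projecting for each $\xi$ shows that its squared distance from $\mathfrak G$ is $\kappa_1$. The arrays $|e^{\mathrm i\xi}-1|^2e^{\mathrm ir\xi}$ of the products $B^1_{0,1}B^2_{r,r+1}$, $r\in\mathbb Z$, span a dense subspace of $\mathfrak G$.

The variables $\delta(e\mathbf e_1)B^2(\psi)$ and $B^1(\psi)\delta(e\mathbf e_2)$ are orthogonal to these products, since $e$ vanishes on $\mathbb Z$. Suppose that $q\in\mathfrak L$ is orthogonal to all variables of the first type. Varying $\psi$ gives $\sum_k\overline{q_{kl}(\xi)}\hat e(\xi_k)=0$ for every $l$ and almost every $\xi$. By (∗), $q_{kl}$ does not depend on $k$. The second type gives independence of $l$. So the two types together span a dense subspace of $\mathfrak G^\perp$.

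We can therefore approximate the two orthogonal components of $\mathbb A^{12}$ by real finite combinations of the respective variables. Exchanging $B^1$ and $B^2$ is an isometry which preserves both subspaces and changes the sign of $\mathbb A^{12}$, so the combinations may be antisymmetrized. Integer time shifts do not change the arrays. This gives the stated forms, and multiplying $\mathsf E^{12}$ by a number close to $1$ gives the normalization.

For $\alpha=(0,1)$ the variables are linear, and the corresponding space is $\ell^2(\mathbb Z\setminus\{0\})$ with weights $f(2\pi k)$. The variable $\mathbb A^{01}=\frac12B^1_1-\int_0^1B^1_t\,dt$ corresponds to the constant sequence $1$, of squared norm $\kappa_0$. By (∗), applied with $q_0=0$, the sequences of the variables $\delta(e\mathbf e_1)$ are dense. ∎

For scalar $B$ and $\gamma\ge0$, define
$$\rho(\gamma)=\inf\Big\{\|B(\phi)\|_2^2+\gamma\|\phi\|_{L^2}^2:\ \phi\in C^\infty([0,1]),\ \int_0^1\phi=1\Big\}.$$
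By [17], $\rho(0)=\lambda_H:=2H\Gamma(3-2H)\Gamma(H+\frac12)/\Gamma(\frac32-H)$. The function $\rho$ is continuous, and
$$\lambda_H+\gamma\le\rho(\gamma)\le1+\gamma.\tag{7}$$
Let $\|z\|_*$ be the least $\mathcal H$-norm of a path with derivative $z$ on $[0,1]$. This is the norm dual to $\|B(\phi)\|_2$, so $\|z\|_*\lesssim\|z\|_{L^2}$ by (2).

**Lemma 4.** *For each $\eta>0$ there is a finite set $\mathcal W\subset C^\infty([0,1])$ such that every $\gamma>0$ admits $\phi,\upsilon\in\mathcal W$ with $\int\phi=1$ and*
$$\|B(\phi)\|_2^2+\gamma\|\phi\|_{L^2}^2\le(1+\eta)\rho(\gamma),\qquad
\|1-\upsilon\|_*^2+\gamma^{-1}\|\upsilon\|_{L^2}^2\le\frac{1+\eta}{\rho(\gamma)}.$$

*Proof.* Let $\chi$ maximize $2\int\chi-\|B(\chi)\|_2^2-\gamma\|\chi\|_{L^2}^2$ over Wiener integrands on $[0,1]$. The maximum is $1/\rho(\gamma)$, and $\int(1-\gamma\chi)\psi=EB(\chi)B(\psi)$ for all $\psi$. So $\upsilon=\gamma\chi$ gives the value $1/\rho(\gamma)$, and we approximate it in $L^2$ by smooth functions.

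A choice satisfying the inequalities strictly also works for nearby $\gamma$. For small $\gamma$ take $\upsilon=0$ and a fixed $\phi$. For large $\gamma$ take $\phi=\upsilon=1$. Compactness covers the remaining range. ∎

## 3. A priori estimates

**Assumption 1.** We have $b(x,\theta)=-\Lambda x+b_1(x,\theta)$ for a constant matrix $\Lambda$, and $\sigma(x)$ is invertible. Every entry $F$ of $b_1,\sigma,\sigma^{-1}$ is smooth and satisfies $|\nabla_x^k\partial_\theta^lF|\le C_{kl}(1+|x|)^{-k}$ for all $k,l\ge0$ and all $\theta$ in a neighbourhood of $\Theta$.

**Assumption 2.** There is $\lambda>0$ such that $v^*\nabla_xb(x,\theta)v\le-\lambda|v|^2$ for all $x,v,\theta$.

Let $\varphi_t(x,\theta)$, $0\le t\le1$, be the flow of (1). Let $Z_t$ list $\theta$, $\varphi_t$, the first two derivatives of $\varphi_t$ in $(x,\theta)$, and $(\nabla_x\varphi_t)^{-1}$. We write $J_{t,s}$ for the Jacobian along $X$ from time $s$ to time $t$.

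Under Assumption 1, $(t,\theta,e^{\Lambda t}X_t)$ solves, on bounded time intervals, a rough equation with $C_b^\infty$ vector fields. So the flow and Euler estimates of [8, Chapters 10–11], the integrability theorem of [3] and the Malliavin differentiability of [12] apply. We use them in the following form.

**Proposition 1.** (a) *There is an $\mathcal F_{[0,1]}$-measurable $\Xi=O(1)$ which bounds $|\varphi_t-e^{-\Lambda t}x|$, the derivatives listed in $Z_t$ and the inverse Jacobian, for all $t,x,\theta$ and $\varepsilon\le1$. As $\varepsilon\to0$, $\nabla_x\varphi_1$ converges almost surely, uniformly in $(x,\theta)$, to its value at $\varepsilon=0$.*

(b) *Let $x=O(1)$ be random, possibly dependent on $B$. Let $F$ be smooth with derivatives of polynomial growth. Then $F(Z_t)$ has a Taylor expansion at time $s$ in the iterated integrals of $(B^0,\dots,B^d)$ over $[s,t]$. Give the letter $0$ order $1$ and the other letters order $H$. Omitting the terms of order at least $\gamma$ causes an error $O(|t-s|^\gamma)$.*

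(c) *The variables $X_t$ and $J_{t,r}$ lie in every $\mathbb D^{1,q}$, and $D_sX_t=\varepsilon J_{t,s}\sigma(X_s)1_{[0,t]}(s)$. The kernel $D_sJ_{t,r}$ vanishes for $s>t$ and is $O(1)$ for $r,s\in[t-1,t]$.*

Since $Z$ contains the derivatives of the flow, the expansions of functions of $X$ and $J$ can be differentiated once in $(x,\theta)$, with the same error bounds.

**Lemma 5.** *There is $\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$. Let $X^s$ be the solution started from $x_0$ at time $s$. For $s'\le s\le t$,*
$$X^s_t=O(1),\qquad\|\partial_\theta X^s_t\|_4\lesssim1,\qquad\|X^s_t-X^{s'}_t\|_4\lesssim e^{-c(t-s)}.$$
*The limit $\bar X=\lim_{s\to-\infty}X^s$ is a stationary solution, and its marginal law $\pi_\theta$ has full support.*

*Proof.* Letting $|x|\to\infty$ in Assumption 2 gives $|e^{-\Lambda}|\le e^{-\lambda}$. Thus $|\varphi_1(x)|\le e^{-\lambda}|x|+\Xi$, and iteration gives the first bound.

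Let $L_j$ be the supremum over $(x,\theta)$ of the norm of the Jacobian across block $j$. At $\varepsilon=0$ it is at most $e^{-\lambda}$. By dominated convergence, $EL_0^{8q_H}<1$ for small $\varepsilon$. Lemma 1(b) then gives $\|L_1\cdots L_l\|_8\le e^{-cl}$. Across block $j$, the distance between two solutions grows by at most the factor $L_j$, and $|\partial_\theta X_{j+1}|\le L_j|\partial_\theta X_j|+\Xi_j$. The other two bounds follow by Hölder's inequality, and so does the existence of $\bar X$.

Let $G$ be a nonempty open set. Since $\sigma$ is invertible, there is a smooth $h$, with $\dot h$ supported in $[0,1]$, such that $\dot z=\varepsilon\sigma(z)\dot h$ takes a point of $\operatorname{supp}\pi_\theta$ into $G$. Shift $B$ by $h(\cdot/\tau)\in\mathcal H$. This does not change $\bar X_0$. Rescaling time and using rough path continuity, we see that the shifted $\bar X_\tau$ converges, as $\tau\to0$, to the time-one solution of this ordinary equation started at $\bar X_0$. For small $\tau$ it therefore lies in $G$ with positive probability. The Cameron–Martin theorem gives $\pi_\theta(G)>0$. ∎

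From now on $\varepsilon\in(0,\varepsilon_0]$ is fixed. Let $\mathcal X$ be the convex set of random vectors whose $L^q$ norm is at most $\sup_{s\le t,\theta}\|X^s_t\|_q$ for every $q\ge1$.

A *block functional* is an $\mathcal F_{[0,1]}$-measurable random $C^1$ function $\Phi(x,\theta)$. Its *size* is
$$\sup_{\mathsf x\in\mathcal X,\ \theta}\big\|\,(|\Phi|+|\nabla_x\Phi|+|\partial_\theta\Phi|)(\mathsf x,\theta)\,\big\|_4 .$$
Let $F_j$ be its value at $X_j$, computed with the noise of block $j$. A bar will always mean that $\bar X$ replaces $X$.

**Lemma 6.** *Let $\Phi$ have size at most $1$, and let $|z_j|\le1$. Then:*

(a) *$\|F_j-\bar F_j\|_2\lesssim e^{-cj}$ and $|\partial_\theta EF_j|\lesssim1$;*

(b) *$|\mathrm{Cov}(F_i,F_j)|\lesssim(1+|i-j|)^{2H-2}$;*

(c) *$|\mathrm{Cov}(B_t,\sum_{j<T}z_jF_j)|\lesssim T^{2H}$ for $0\le t\le T$;*

(d) *if also $|\Phi|\le1$, then $P(|\sum_{j<T}z_j(F_j-EF_j)|>xT)\le C_xT^{-2}$ for each $x>0$.*

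*Proof.* Let $F_j^l$ be the value at $X_j^{j-l}$, so that $F_j=F_j^j$. The mean value theorem and Lemma 5 give $\|F^l_j-F^{l'}_j\|_2\lesssim e^{-cl}$ for $l'\ge l$. This and the chain rule prove (a).

Write $F_j=\sum_{l=0}^jG_j^l$, where $G^0_j=F_j^0$ and $G_j^l=F_j^l-F_j^{l-1}$. The variable $G_j^l$ is $\mathcal F_{[j-l,j+1]}$-measurable. Lemma 1(a) gives
$$|\mathrm{Cov}(G_i^l,G_j^{l'})|\lesssim e^{-c(l+l')}\Big(\frac{1+l+l'}{1+|i-j|}\Big)^{2-2H},$$
and summation proves (b).

By (2), the first chaos component of $G_j^l$ has an integrand supported in $[j-l,j+1]$, with $L^2$ norm $\lesssim(1+l)^{1/2}e^{-cl}$. So the first chaos component of $\sum z_jF_j$ is $B(\psi)$, where $\psi$ is supported in $[0,T]$ and $\|\psi\|_{L^2}\lesssim T^{1/2}$. Its covariance with $B_t$ is at most
$$H\int_0^T|\psi_r|\,(r^{2H-1}+|t-r|^{2H-1})\,dr\lesssim T^{1/2}\,T^{2H-1/2}.$$
This is (c).

For (d), take $l=\lfloor\sqrt T\rfloor$. Discard the first $l$ terms, and replace the remaining $F_j$ by $F^l_j$, with an error $\lesssim Te^{-cl}$ in $L^2$. Split the indices into residue classes modulo $l+1$. Within each class, Lemma 1(b) and Hoeffding's lemma bound the exponential moments. They show that the centred class sum exceeds $x\sqrt T/8$ in modulus with probability at most $2e^{-c_x\sqrt T}$. A union bound finishes the proof. ∎

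We use the sewing lemma on a finite grid. If $\Xi_{s,t}-\Xi_{s,u}-\Xi_{u,t}=O(a|t-s|^\gamma)$ with $\gamma>1$, then the sum of $\Xi$ over the grid intervals in $[s,t]$ is $\Xi_{s,t}+O(a|t-s|^\gamma)$.

**Lemma 7.** *Let $\mathsf a$ and $\mathsf b$ be $\mathcal F_{[0,M]}$-measurable polynomials with values in $\mathbb R$ and $\mathbb R^d$, and let $E\mathsf a=0$. Let $y=F(Z)$ be as in Proposition 1(b), so that $y_{s,t}=y'_sB_{s,t}+O(|t-s|^{2H})$. Then*
$$\Delta^{1/2+H}\sum_{0\le t_k<1}y_{t_k}\mathsf a_k=O(\Delta^{H-1/4}).\tag{8}$$
*For grid points $s\le t$ put*
$$a_{s,t}=\Delta^{1/2}\sum_{s\le t_k<t}\mathsf a_k,\qquad a'_{s,t}=\Delta^{1/2}\sum_{s\le t_k<t}(B_{s,t_k}\mathsf a_k+\Delta^H\mathsf b_k).$$
*If $|Ea'_{s,t}|\lesssim\Delta^{1/2+H}$, then for $1\le K\le1/\Delta$ and $s_i=\Delta\lfloor i/(K\Delta)\rfloor$,*
$$\Delta^{1/2}\sum_{0\le t_k<1}(y_{t_k}\mathsf a_k+\Delta^Hy'_{t_k}\mathsf b_k)=\sum_{i<K}y_{s_i}a_{s_i,s_{i+1}}+O\big(K^{1/4-H}+K\Delta^{1/2+H}\big).\tag{9}$$

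*Proof.* By (3), $a_{s,t}=O(|t-s|^{1/2})$. Hence $\Delta^Ha_{s,t}=O(\Delta^{H-1/4}|t-s|^{3/4})$. Since $H+3/4>1$, sewing $y_s\Delta^Ha_{s,t}$ gives (8).

For $l\ge1$, divide $[s,t]$ into consecutive groups $I$ of $2^l$ cells, with halves $I^-$ and $I^+$, truncating the last group at $t$. Then
$$\Delta^{1/2}\sum_kB_{s,t_k}\mathsf a_k=\sum_l\sum_IB_{I^-}a_{I^+}.$$
By (3), the centred sum at level $l$ is $O(|t-s|^{1/2}(2^l\Delta)^H)$. Only levels with $2^l\Delta\le2|t-s|$ contribute. Applying (3) also to $\mathsf b$, we get $a'_{s,t}-Ea'_{s,t}=O(|t-s|^{1/2+H})$.

For $\Xi_{s,t}=y_sa_{s,t}+y'_sa'_{s,t}$, the sewing defect is
$$-(y_{s,u}-y'_sB_{s,u})a_{u,t}-y'_{s,u}a'_{u,t}=O(|t-s|^{1/2+2H}).$$
So the left side of (9) is $\sum_i\Xi_{s_i,s_{i+1}}+O(K^{1/2-2H})$.

It remains to bound $\sum_iy'_{s_i}a'_{s_i,s_{i+1}}$. The means of the $a'_{s_i,s_{i+1}}$ contribute $O(K\Delta^{1/2+H})$. By (3), their centred partial sums over $[s,t]$ are $O(K^{1/4-H}|t-s|^{3/4})$. Sewing on the grid $(s_i)$, as for (8), completes the proof. ∎

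## 4. Construction of the estimator

Put $V_0=b(\cdot,\theta)$, $V_i=\varepsilon\sigma\mathbf e_i$ for $i\ge1$, and
$$c_{ij}=\sigma^{-1}[V_i,V_j]=\sigma^{-1}(\nabla V_j\,V_i-\nabla V_i\,V_j).$$
These functions are bounded and have bounded derivatives. Let $P_0$ be the orthogonal projection onto
$$\mathcal C=\{z\in\mathbb R^d:\ z^*c_{ij}(x)=0\text{ for all }x\text{ and all }i,j\ge1\},$$
and let $P_1=\mathrm{Id}-P_0$. The commutativity assumption of [15] is the case $\mathcal C=\mathbb R^d$.

Put $\tilde c_{0j}=P_0c_{0j}$, and $\tilde c_{ij}=c_{ij}$ for $i\ge1$. Define
$$S_0=\sum_{j\ge1}\int\tilde c_{0j}\tilde c_{0j}^*\,d\pi_\theta,\qquad S_1=\sum_{1\le i<j}\int c_{ij}c_{ij}^*\,d\pi_\theta,\qquad\Sigma=\kappa_0S_0+\kappa_1S_1,$$
$$Q=\Delta^{1/2+H}P_0+\Delta^{2H-1/2}P_1,\qquad N=Q\Sigma Q .$$
By Lemma 5, $\Sigma$ is continuous in $\theta$, and $S_1$ is positive definite on $\mathcal C^\perp$. By Assumption 2, $b(\cdot,\theta)$ has a zero, and there the vectors $c_{0j}=-\sigma^{-1}\nabla b\,V_j$ span $\mathbb R^d$. So $S_0$ is positive definite on $\mathcal C$, and $\Sigma>0$.

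Let $\mu=\sigma^{-1}b$, $g=\partial_\theta\mu$ and $m(\theta)=\int g(x,\theta)\,\pi_\theta(dx)$.

**Assumption 3.** One of the following holds.

- (C) $P_0m(\theta)\ne0$ for all $\theta\in\Theta$.
- (N) $P_0m(\theta)=0$ and $m(\theta)\ne0$ for all $\theta\in\Theta$.

Choose an orthonormal eigenbasis $(\mathbf n_a)$ of $N$, with each vector in $\mathcal C$ or $\mathcal C^\perp$. Write the eigenvalues as $\varepsilon^2T^{2H-1}\gamma_a$, and put $m_a=\mathbf n_a^*m$. The information of the Gaussian record in Section 1 is
$$\mathcal J(\theta)=\sup_w\Big\{2\int_0^Tm^*w\,dt-\varepsilon^2\|B(w)\|_2^2-\int_0^Tw^*Nw\,dt\Big\}=\frac{T^{2-2H}}{\varepsilon^2}\sum_a\frac{m_a^2}{\rho(\gamma_a)},\tag{10}$$
where $w$ runs over smooth functions on $[0,T]$. The second form follows by scaling. By (7),
$$\mathcal J\asymp T^{2-2H}\Big(\frac{|P_0m|^2}{1+\tau_0}+\frac{|P_1m|^2}{1+\tau_1}\Big),\qquad\tau_0=T^{1-2H}\Delta^{1+2H}\le\tau_1=T^{1-2H}\Delta^{4H-1}.\tag{11}$$
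In particular, $T=o(\mathcal J)$ and $\mathcal J\lesssim T^{2-2H}$.

Moreover, $\mathcal J(\theta')/\mathcal J(\theta)\to1$ as $\theta'\to\theta$, uniformly in $T$ and $\Delta$. Indeed, the supremum in (10) controls the change of $N$. Since $\mathcal J^{1/2}$ is a norm in $m$, (11) and Assumption 3 control the change of $m$.

Fix $\eta\in(0,1)$ and the objects of Lemmas 3 and 4. Constants may now depend on $\eta$. Call cell $k$ *inner* if $[t_{k-M},t_{k+M}]$ lies in one block. For an inner cell, let $\hat{\mathsf g}^{ij}_k$ be $\mathsf g^{ij}$ with each $B_{r,r+1}$ replaced by $\varepsilon^{-1}\sigma^{-1}(X_{t_k})X_{t_{k+r},t_{k+r+1}}$. For the other cells let it be zero. Define the statistics
$$\begin{aligned}U_k(\theta)={}&\int_0^1\sigma^{-1}(X_{t_k}+rX_{t_k,t_{k+1}})\,dr\;X_{t_k,t_{k+1}}-\sum_{1\le i<j}c_{ij}(X_{t_k})\hat{\mathsf g}^{ij}_k\\&-\frac\Delta2\big(\mu(X_{t_k},\theta)+\mu(X_{t_{k+1}},\theta)\big),\qquad\quad Y_j(\theta)=\sum_{j\le t_k<j+1}U_k(\theta).\end{aligned}$$

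**Lemma 8.** *If $\theta$ is the true value, then $Y_j(\theta)=\varepsilon B_{j,j+1}+R_j$, where $Q^{-1}R_j$ comes from a block functional of bounded size. For each fixed $l$, uniformly in $\theta$,*
$$\mathrm{Cov}(Q^{-1}\bar R_0,Q^{-1}\bar R_l)\to1_{l=0}\,\Sigma',\qquad\text{where }\Sigma'\le(1+\eta)\Sigma .$$

*Proof.* Let $\mathcal T_k(y)=\int_{t_k}^{t_{k+1}}y_t\,dt-\frac\Delta2(y_{t_k}+y_{t_{k+1}})$ be the error of the trapezoidal rule. Define $R'_k$ by
$$U_k-\varepsilon B_{t_k,t_{k+1}}=R'_k+\mathcal T_k(\mu(X,\theta)).$$
For $z\in\mathcal C$, the form $\omega=z^*\sigma^{-1}dx$ satisfies $d\omega(V_i,V_j)=-z^*c_{ij}=0$ for $i,j\ge1$. So $\omega$ is exact, and its integrals along the chord and along $X$ agree. This gives $P_0R'_k=0$.

Expand $R'_k$ at $t_k$ by Proposition 1(b). The terms with one letter cancel. Since $\sigma^{-1}V_j$ is constant for $j\ge1$, the chord integral contributes, at order $2H$,
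$$\sum_{i,j\ge1}\sigma^{-1}\nabla V_jV_i\,\big(\mathbb B^{ij}-\tfrac12B^iB^j\big)=\sum_{1\le i<j}c_{ij}\mathbb A^{ij}.$$
Hence, on inner cells,
$$R'_k=\Delta^{2H}\sum_{1\le i<j}c_{ij}(X_{t_k})\mathsf a^{ij}_k+\Delta^{3H}\sum_\nu F_\nu(X_{t_k})\mathsf c^\nu_k+O(\Delta^{4H}+\Delta^{1+H}).$$
The finitely many polynomials $\mathsf c^\nu$ are odd in $B$, and so centred.

Sum over a block and divide by $\Delta^{2H-1/2}$. The remainders and the boundedly many non-inner cells contribute $o(1)$. So do the cubic terms, by (8). To the leading term we apply (9) with $\mathsf b=0$. Here $Ea'_{s,t}=0$ by parity.

Since $\mathcal T_k$ annihilates affine functions,
$$\mathcal T_k(\mu(X,\theta))=\sum_{j\ge1}V_j\mu(X_{t_k})\,\mathcal T_k(B^j)+\sum_{i,j\ge1}V_iV_j\mu(X_{t_k})\,\mathcal T_k(\mathbb B^{ij}_{t_k,\cdot})+O(\Delta^{1+3H}).$$
After summing and dividing by $\Delta^{1/2+H}$, the remainder is $o(1)$ and the rest has the form (9). By Chen's relation, the entries of $a'_{s,t}$ are $\Delta^{-1/2-H}\sum_k\mathcal T_k(\mathbb B^{ij}_{s,\cdot})$. The hypothesis on their means holds because
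$$E\mathbb B^{ij}_{s,r}=\tfrac121_{i=j}|r-s|^{2H},\qquad\sum_k\big|\mathcal T_k(|\cdot-s|^{2H})\big|\lesssim\Delta^{1+2H}.$$
Also $\mathcal T_k(B^j)=-\mathbb A^{0j}_{t_k,t_{k+1}}$, and exactness of $\omega$ gives $P_0V_j\mu=-\tilde c_{0j}$. The $P_1$ part of the trapezoidal error is negligible on the scale $\Delta^{2H-1/2}$.

Taking $K=1$ in (9) gives $Q^{-1}R_0=O(1)$ for every initial value in $\mathcal X$. Differentiation in $(x,\theta)$ only replaces the weights by other smooth functions of $Z$. So the size is bounded.

For general $K$, with $a^\alpha$ built from $\mathsf a^\alpha$ as in Lemma 7, we obtain in $L^2$
$$Q^{-1}\bar R_l=\sum_\alpha\sum_{i<K}\tilde c_\alpha(\bar X_{l+i/K})\,a^\alpha_{l+s_i,l+s_{i+1}}+O(K^{1/4-H})+o(1).$$
Let $h\in C_c^\infty$. For $i\ge1$, $D_h\mathsf a^{ij}_k$ is centred, local and $O(\Delta^{1-H})$. Also $|D_h\mathsf a_k^{0j}|\lesssim\Delta^{2-H}$. By (3), $D_ha^\alpha_{s,t}\to0$. So Lemma 2 applies to these sums and to their pairwise products, and the weights decouple from them in the first two moments.

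By Lemma 1(a), the covariance of two such sums tends to $K^{-1}\langle\!\langle\mathsf a^\alpha,\mathsf a^\alpha\rangle\!\rangle$ if their indices and intervals agree, and to zero otherwise. Letting $K\to\infty$ proves the claim, with
$$\Sigma'=\sum_\alpha\langle\!\langle\mathsf a^\alpha,\mathsf a^\alpha\rangle\!\rangle\int\tilde c_\alpha\tilde c_\alpha^*\,d\pi_\theta.\qquad∎$$

We next describe the score. Let $P_\theta$ be the law of the sample. For $t$ in cell $k$ put
$$\Pi_t=\sigma^{-1}(X_t)J_{t,t_k}\sigma(X_{t_k}).$$

**Lemma 9.** *Let $e$ be a random Lipschitz path vanishing at every $t_k$. Suppose that $u\in\mathbb D^{1,2}(\mathcal H)$ satisfies*
$$\dot u_t=\varepsilon^{-1}g(X_t,\theta)+\Pi_t\dot e_t\quad\text{on }[0,T].\tag{12}$$
*Then $\partial_\theta E_\theta F=E[F\delta(u)]$ for every smooth function $F$ of the sample with derivatives of polynomial growth.*

*Proof.* For $k<l$,
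$$\int_{t_k}^{t_{k+1}}J_{t_l,s}\sigma(X_s)\Pi_s\dot e_s\,ds=J_{t_l,t_k}\sigma(X_{t_k})\int_{t_k}^{t_{k+1}}\dot e_s\,ds=0.$$
Therefore $D_uX_{t_l}=\int_0^{t_l}J_{t_l,s}\,\partial_\theta b(X_s,\theta)\,ds=\partial_\theta X_{t_l}$. The chain rule and duality finish the proof. ∎

Thus $\dot\ell_\theta=E[\delta(u)\mid\text{sample}]$ does not depend on the choice of $e$ or $u$. Taking $e=0$, a monotone class argument gives
$$E_{\theta'}F-E_\theta F=\int_\theta^{\theta'}E_\vartheta[F\dot\ell_\vartheta]\,d\vartheta\tag{13}$$
for all bounded Borel $F$. So $\dot\ell_\theta$ is the score, and $I(\theta)=E_\theta\dot\ell_\theta^2$ is the Fisher information of the sample.

Fix an interior point $\theta_0$ of $\Theta$ and a compact interval $\Theta_0\subset\Theta$ around it. Evaluate $\mathbf n_a,m_a,\gamma_a$ at $\theta_0$, and let $\phi_a$ be given by Lemma 4 for $\gamma_a$. Put
$$\phi=\frac{\sum_am_a\rho(\gamma_a)^{-1}\phi_a\mathbf n_a}{\sum_am_a^2\rho(\gamma_a)^{-1}},\qquad w_j=\int_{j/T}^{(j+1)/T}\phi(s)\,ds,$$
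$$\Psi(\theta)=\sum_{j<T}w_j^*\big(Y_j(\theta)-E_\theta Y_j(\theta)\big).$$
The estimator $\hat\theta$ is the smallest minimizer of $|\Psi|$ on $\Theta_0$.

**Theorem 1.** *Let $H\in(1/4,1/2)$, let Assumptions 1–3 hold, and fix $\varepsilon\in(0,\varepsilon_0]$. Put $\mathcal J=\mathcal J(\theta_0)$. The following hold along every sequence with $T\to\infty$ and $\Delta\to0$.*

(i) *$I(\theta_0)/\mathcal J\to1$.*

(ii) *There are statistics $\mathcal S$, converging in law to $N(0,1)$ under $P_{\theta_0}$, such that for every $h\in\mathbb R$,*
$$\log\frac{dP_{\theta_0+h\mathcal J^{-1/2}}}{dP_{\theta_0}}=h\mathcal S-\frac{h^2}2+o_{P_{\theta_0}}(1).$$

(iii) *For every $\Theta_0$ and every sequence of estimators $\tilde\theta$,*
$$\liminf\ \sup_{\theta\in\Theta_0}\mathcal J\,E_\theta(\tilde\theta-\theta)^2\ge1.$$
*For each $\eta$ and every sufficiently small fixed $\Theta_0$,*
$$\limsup\ \sup_{\theta\in\Theta_0}\mathcal J\,E_\theta(\hat\theta-\theta)^2\le\frac{(1+\eta)^3}{(1-\eta)^2}.$$

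**Corollary 1.** *Under the same assumptions, the following hold at $\theta_0$.*

(a) *In case (N), $I\asymp\min(T^{2-2H},T\Delta^{1-4H})=o(n)$. If $\tau_1\to\infty$, then*
$$I\sim\kappa_1^{-1}\,T\Delta^{1-4H}\,m^*S_1^{-1}m,$$
*with the inverse taken on $\mathcal C^\perp$. For each fixed $\Delta$, the ratio $I/n$ stays bounded as $T\to\infty$.*

(b) *In case (C), $I\asymp\min(T^{2-2H},T\Delta^{-1-2H})$. For $T\asymp n^{1/2+H}$ this has order $n^{(1-H)(1+2H)}$, and the exponent exceeds $1$.*

(c) *If $P_1m\ne0$, the sample has asymptotically the same Fisher information as the continuous record if and only if $\tau_1\to0$. If $P_1m=0$, the condition is $\tau_0\to0$.*

**Remark 1.** Let $d=2$ and $b(x,\theta)=\theta\mathbf e_1-x$. Let $\sigma(x)$ be the rotation by an angle $a(x)$, where $a\in C_c^\infty$ and $|a|<\pi/2$. Then $\sigma\sigma^*=\mathrm{Id}$ and $\mathbf e_1^*m>0$. For $a\equiv0$ we are in case (C). Every other $a$ gives case (N).

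To see this, note that $c_{12}=-\varepsilon^2\sigma^{-1}\nabla a$. A nonzero $z\in\mathcal C$ would make $a$ constant along the integral curves of $\sigma z$. These curves would then be straight lines, which leave the support of $a$. So an arbitrarily small twist of the noise changes the optimal rate.

**Remark 2.** The estimator is local, because its weights are tuned at $\theta_0$. The centring $E_\theta Y_j(\theta)$ is determined by the model but has no closed form in general. We claim no uniformity as $\varepsilon\to0$.

## 5. Proof of Theorem 1

**Lemma 10.** *Uniformly in $\theta$, $I(\theta)\le(1+o(1))\mathcal J(\theta)$.*

*Proof.* By Lemma 9, $I\le E\delta(u)^2$ for any $u$ satisfying (12). Let $q_0,\dots,q_{T-1}$ be vectors to be chosen, and put $\bar q=\max|q_j|$. On an inner cell $k$ of block $j$ define
$$e_t=\Delta^{1/2+H}\sum_\alpha y^\alpha_k\,\mathsf E^\alpha_k\Big(\frac{t-t_k}\Delta\Big),\qquad y^\alpha_k=q_j^*\tilde c_\alpha(X_{t_k}).$$
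Put $e=0$ elsewhere, and let $r_t=\varepsilon(\Pi_t-\mathrm{Id})\dot e_t$.

*Step 1: the cost of $e$.* We claim that $E\|e\|_{\mathcal H}^2\lesssim T\bar q^2$ and
$$E\delta(e)^2\le(1+\eta)\sum_jq_j^*\Sigma q_j+o(T\bar q^2).\tag{14}$$

Write $e=\Delta^{1/2}\sum_pF_ph_p$. Each $h_p=\Delta^He_\nu((\cdot-t_k)/\Delta)\mathbf e_i$ is deterministic and supported in one cell $k$. Its coefficient is $F_p=y_k^\alpha\zeta_p$, where $\zeta_p$ is $1$ or a rescaled Wiener integral. By (5),
$$E\delta(e)^2=\Delta\sum_{p,p'}E\big[F_pF_{p'}\langle h_p,h_{p'}\rangle_{\mathcal H}+D_{h_{p'}}F_p\,D_{h_p}F_{p'}\big].$$
Let $k,l$ be the cells of $p,p'$. Two integrations by parts in (4) give $|\langle h_p,h_{p'}\rangle_{\mathcal H}|\lesssim(1+|k-l|)^{-2-2H}$. This proves the bound on $E\|e\|^2_{\mathcal H}$.

The second product vanishes for $|k-l|>M$, because $F_p$ does not depend on increments after $t_{k+M}$. For $|k-l|\le M$ we have $D_{h_{p'}}y^\alpha_k=O(\Delta^H\bar q)$. Therefore
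$$E\delta(e)^2=\Delta\sum_{k,l,\alpha,\beta}E[y^\alpha_ky^\beta_lG^{\alpha\beta}_{kl}]+O(T\Delta^H\bar q^2).$$
Here $G^{\alpha\beta}_{kl}$ collects the same terms with the weights $y$ replaced by $1$. It is a polynomial of degree at most two in the $\zeta_p$, and it is $O((1+|k-l|)^{-2-2H})$. By (5) again, its mean is $E[\mathsf z^\alpha_k\mathsf z^\beta_l]$.

By this summable bound, it suffices to treat a fixed lag $k-l$. Replace $X_{t_l}$ by $X_{t_k}$, and then $X$ by $\bar X$. The relative errors are $O(\Delta^H)$ and $O(e^{-ct_k})$. Pairs near the ends of blocks form a vanishing fraction. Since $D_h\zeta_p\to0$ for smooth $h$, stationarity and Lemma 2 let us factor the expectation. The result is
$$\sum_j\sum_\alpha\langle\!\langle\mathsf z^\alpha,\mathsf z^\alpha\rangle\!\rangle\int(q_j^*\tilde c_\alpha)^2d\pi_\theta+o(T\bar q^2),$$
and Lemma 3 gives (14).

*Step 2: the drift created by $e$.* On each cell the chain rule gives
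$$d\Pi=\sum_{j=0}^dC_j(X)\Pi\,dB^j,\qquad\Pi_{t_k}=\mathrm{Id},\qquad\varepsilon C_j\mathbf e_i=c_{ij}.$$
We have $P_0C_j=0$ for $j\ge1$. Hence
$$\begin{aligned}P_0(\Pi_t-\mathrm{Id})&=P_0C_0(X_{t_k})(t-t_k)+O(\Delta^{1+H}),\\ P_1(\Pi_t-\mathrm{Id})&=\sum_{j\ge1}C_j(X_{t_k})B^j_{t_k,t}+O(\Delta^{2H}).\end{aligned}$$
Since $e$ vanishes on the grid, with the convention $e^0=0$,
$$D_e\mathbb A^{ij}_{t_k,t_{k+1}}=\int_{t_k}^{t_{k+1}}\big(B^i_{t_k,t}\dot e^j_t-B^j_{t_k,t}\dot e^i_t\big)dt.$$
As $\dot e=O(\Delta^{H-1/2}|q_j|)$ on block $j$, we obtain on its inner cells
$$Q^{-1}\int_{t_k}^{t_{k+1}}r_t\,dt=-\Delta\sum_{\alpha,\beta}\tilde c_\beta(X_{t_k})\,y^\alpha_k\,(D_{\mathsf E^\alpha}\mathbb A^\beta)_k+O(\Delta^{1+H}|q_j|).$$

The perturbation $\mathsf E^\alpha$ changes the area of only one cell. Therefore
$$ED_{\mathsf E^\alpha}\mathbb A^\beta=\langle\!\langle\mathsf z^\alpha,\mathbb A^\beta\rangle\!\rangle=1_{\alpha=\beta}\,\kappa_\alpha.$$
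The stationary block mean of $r$ is linear in $q_j$. By Lemma 2 it has the form
$$E\int_j^{j+1}\bar r_t\,dt=-Q\Sigma_\Delta q_j,\qquad\Sigma_\Delta\to\Sigma\ \text{ uniformly in }\theta.\tag{15}$$

*Step 3: the choice of $q_j$.* Evaluate $\mathbf n_a,m_a,\gamma_a$ at $\theta$, and let $\upsilon_a$ be given by Lemma 4. For small $\Delta$, set
$$v_j=\sum_am_a\upsilon_a(j/T)\mathbf n_a,\qquad q_j=\Sigma_\Delta^{-1}Q^{-1}v_j .$$
Then the mean in (15) is exactly $-v_j$. Let $h$ be the element of $\mathcal H$ of least norm with $\dot h=m-v_j$ on each block $j<T$. Scaling, Lemma 4 and the finiteness of $\mathcal W$ give
$$\varepsilon^{-2}\|h\|_{\mathcal H}^2+\sum_jq_j^*\Sigma q_j\le(1+\eta+o(1))\mathcal J,\qquad T\bar q^2\lesssim\mathcal J.\tag{16}$$
On block $j<T$ put $\varrho=g(X,\theta)-m+r+v_j$, and put $\varrho=0$ outside $[0,T]$. Then
$$u=\varepsilon^{-1}h+e+\varepsilon^{-1}\mathcal I\varrho$$
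satisfies (12).

*Step 4: the last term is negligible.* Put $A=1+\Delta^{2H-1/2}\bar q$. The matrix $\Pi_t-\mathrm{Id}$ and its derivatives in the initial value of the block and in $\theta$ are $O(\Delta^H)$. So $\varrho_t=O(A)$, and, with $q_j$ frozen, the integrals $\varrho_j=\int_j^{j+1}\varrho$ come from block functionals of size $\lesssim A$. By (15), $E\bar\varrho_j=0$.

A function with zero mean on every block has a primitive whose $L^2$ norm is no larger than its own. By (4), the $\mathcal H$-norm of this primitive is at most a constant times the $L^2$ norm of the function. Subtract the block means from $\varrho$, and use the second form of (4) for the means. Lemma 6(a,b) gives
$$E\|\mathcal I\varrho\|_{\mathcal H}^2\lesssim TA^2+\sum_{i,j}|\mathrm{Cov}(\varrho_i,\varrho_j)|+\Big(\sum_j|E\varrho_j|\Big)^2\lesssim TA^2.$$

The product $D_s\varrho_t\,D_t\varrho_s$ vanishes unless $|s-t|\le(M+1)\Delta$. In that range $D_s\dot e_t=O(\Delta^{-1/2}\bar q)$, so Proposition 1(c) gives $D_s\varrho_t=O(1+\Delta^{H-1/2}\bar q)$. The expected trace is therefore $\lesssim T(\Delta+\Delta^{2H}\bar q^2)$. By (5) and (16),
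$$E\delta(\mathcal I\varrho)^2\lesssim T+\Delta^{4H-1}\mathcal J=o(\mathcal J).$$

*Step 5: the cross term.* We have $E\delta(h)\delta(e)=\langle h,Ee\rangle_{\mathcal H}$. Apply the unitary dilation $x\mapsto T^{-H}x(T\,\cdot)$ of $\mathcal H$.

The images of $h/\sqrt{\mathcal J}$ form a relatively compact set, because $\mathcal W$ is finite and the step approximations converge. The images of $Ee/\sqrt{\mathcal J}$ are bounded in $\mathcal H$ and tend to zero uniformly, hence weakly. So the cross term is $o(\mathcal J)$.

Together with (14) and (16), this gives $E\delta(u)^2\le((1+\eta)^2+o(1))\mathcal J$. Since $\eta$ is arbitrary, the lemma follows. ∎

From now on $\mathcal J=\mathcal J(\theta_0)$.

**Lemma 11.** *If $\Theta_0$ is small enough, then uniformly in $\theta\in\Theta_0$,*
$$\mathcal J\,E_\theta\Psi(\theta)^2\le(1+\eta)^3+o(1).\tag{17}$$
*Moreover, under $P_\theta$ and for all $\vartheta\in\Theta_0$,*
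$$|\Psi'(\vartheta)+1|\le C(|\vartheta-\theta_0|+|\theta-\theta_0|)+o(1)+|\mathcal N|,\tag{18}$$
*where $\mathcal N$ is bounded, does not depend on $\vartheta$, and satisfies $P_\theta(|\mathcal N|>x)\le C_xT^{-2}$.*

*Proof.* By Assumption 3 and (11), the coefficients of the $\phi_a$ in $\phi$ are bounded. So the sequence $(w_j)$ has maximum and total variation $\lesssim1/T$. Also $\sum w_j^*m(\theta_0)=1$.

The step approximations of $\phi_a$ converge in $L^1$ and have bounded variation. Their Fourier transforms are thus dominated by $C(1\wedge|\xi|^{-1})$, and their Wiener integrals converge. Lemma 4 now gives
$$\varepsilon^2\,\mathrm{Var}\sum_jw_j^*B_{j,j+1}+\sum_jw_j^*N(\theta_0)w_j\le\frac{1+\eta+o(1)}{\mathcal J},\qquad T\max_j|Qw_j|^2\lesssim\frac1{\mathcal J}.$$
By Lemma 8 and Lemma 6(a,b),
$$\mathrm{Var}\sum_jw_j^*R_j\le(1+\eta)\sum_jw_j^*N(\theta)w_j+o(1/\mathcal J).$$
For small $\Theta_0$ we have $N(\theta)\le(1+\eta)N(\theta_0)$. Summation by parts and Lemma 6(c) bound the covariance of the two sums by
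$$CT^{2H-1}(T\mathcal J)^{-1/2}\lesssim T^{H-1/2}/\mathcal J.$$
This proves (17).

Let $G_j(\vartheta)$ be the trapezoidal sum of $g(X,\vartheta)$ over block $j$. Then
$$\Psi'(\vartheta)=-\sum_jw_j^*G_j(\vartheta)-\sum_jw_j^*\,\partial_\vartheta\big(E_\vartheta Y_j(\vartheta)\big).$$
The last sum is $O(\Delta^{2H-1/2})$, by Lemmas 6(a) and 8. The functions $g$ and $m$ are Lipschitz in the parameter, and $|E_\theta G_j(\theta)-m(\theta)|\lesssim e^{-cj}$. So (18) holds with $\mathcal N=\sum w_j^*(G_j(\theta)-E_\theta G_j(\theta))$, to which Lemma 6(d) applies. ∎

*Proof of Theorem 1.* Differentiating the identity $E_\theta\Psi(\theta)=0$ and using Lemma 9 gives
$$E_\theta[\Psi(\theta)\dot\ell_\theta]=-E_\theta\Psi'(\theta).$$
Put $\theta_h=\theta_0+h\mathcal J^{-1/2}$. By (18), the right side at $\theta=\theta_h$ tends to $1$, uniformly for bounded $h$. The Cauchy–Schwarz inequality and (17) give $\liminf I(\theta_0)/\mathcal J\ge(1+\eta)^{-3}$. With Lemma 10, this proves (i).

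Expanding the square and using the same three estimates gives
$$E_{\theta_h}\big(\mathcal J^{-1/2}\dot\ell_{\theta_h}-\mathcal J^{1/2}\Psi(\theta_h)\big)^2\le(1+\eta)^3-1+o(1).$$
Let $\mathcal S=\mathcal J^{1/2}\Psi(\theta_0)$. By (18), $\mathcal J^{1/2}\Psi(\theta_h)-(\mathcal S-h)\to0$ in $L^2(P_{\theta_h})$. Now let $\eta$ tend to zero sufficiently slowly along the given sequence. Then, uniformly for bounded $h$,
$$E_{\theta_h}\big(\mathcal J^{-1/2}\dot\ell_{\theta_h}-(\mathcal S-h)\big)^2\to0.\tag{19}$$
In particular, $\mathcal S$ is tight under each $P_{\theta_h}$.

Fix $h$ and $K$. For a statistic $F$ with $|F|\le1$, put
$$F_s=F\,1_{|\mathcal S|\le K}\exp\big((h-s)\mathcal S-\tfrac12(h^2-s^2)\big).$$
By (13), the function $s\mapsto E_{\theta_s}F_s$ is absolutely continuous, with derivative
$$E_{\theta_s}\big[F_s\big(\mathcal J^{-1/2}\dot\ell_{\theta_s}-(\mathcal S-s)\big)\big].$$
Integrating from $0$ to $h$ and using (19), we get
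$$\sup_{|F|\le1}\Big|E_{\theta_h}\big[F1_{|\mathcal S|\le K}\big]-E_{\theta_0}\big[F1_{|\mathcal S|\le K}\,e^{h\mathcal S-h^2/2}\big]\Big|\to0.\tag{20}$$
Together with tightness, this gives the expansion of the likelihood ratio.

Next take $F=1$ in (20), pass to a subsequence along which $\mathcal S$ converges in law under $P_{\theta_0}$, and let $K\to\infty$. The limit law $\nu$ satisfies $\int e^{hx}\nu(dx)=e^{h^2/2}$ for every $h$. Hence $\nu=N(0,1)$, and (ii) is proved.

The lower bound in (iii) follows from (ii) by Hájek's local asymptotic minimax theorem [10]. For the upper bound, take $\Theta_0$ so small that (18) gives $\sup_{\Theta_0}|\Psi'+1|\le\eta$ outside an event of probability $O(T^{-2})$. On the good event $\Psi$ is monotone and does not change sign between $\theta$ and $\hat\theta$. Thus
$$|\hat\theta-\theta|\le\frac{|\Psi(\theta)|}{1-\eta}.$$
The exceptional event contributes $O(\mathcal JT^{-2})=o(1)$ to the normalized risk. Now (17) gives (iii). ∎

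*Proof of Corollary 1.* The asymptotic statements in (a) and (b) follow from Theorem 1(i), (7), (10) and (11), since $T\Delta^{1-4H}=n\Delta^{2-4H}$.

Because (i) holds along every sequence, $I\le2\mathcal J$ for all large $T$ and all small $\Delta$. A sample with fixed step is a subsample of one with a small fixed step, so it has no more information. This gives the last claim of (a).

Lemma 9 with $e=0$ applies to all observation times at once. By martingale convergence, the information of the continuous record is the limit of $I$ along dyadic steps. By (i), it is asymptotic to $\varepsilon^{-2}|m|^2T^{2-2H}/\lambda_H$. By (7), (10) and the continuity of $\rho$, the sample attains this value if and only if $\sum_am_a^2(1\wedge\gamma_a)\to0$. This is (c). ∎
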